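\documentclass{llncs}
\usepackage{amsmath,amsfonts}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Dimension Reduction in $l_\alpha$ for $\alpha>2$\\ Using the Quantile Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For $0<\alpha\le2$, stable random projections map $n$ points to $O(\log n/\epsilon^2)$ coordinates, from which each $l_\alpha$ distance is recovered within a $1\pm\epsilon$ factor by {\em selecting} one quantile of the coordinate differences. There are no stable distributions for $\alpha>2$. We ask whether the quantile estimator survives without them.

It does, if the projections may depend on the data. For fixed $\alpha>2$ and $\epsilon>0$, and any $n$ points in $l_\alpha$, we construct $(\log n)^{\alpha/2}(\log\log n)^{O(1)}$ i.i.d.\ nonlinear coordinates from which one quantile recovers all distances. With twice as many coordinates, the median does. The best bound we know for embedding into $l_\alpha$ itself is $n^{o(1)}$.

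The exponent $\alpha/2$ is optimal for i.i.d.\ coordinates that succeed with probability $1-1/n$, even if any constant distortion is allowed. Arbitrary maps need $(\log n)^{\alpha/2-1-o(1)}$ coordinates.
\end{abstract}

\section{Introduction}

Li \cite{Li08} studied quantile estimators for stable random projections because selecting is cheaper than evaluating fractional powers. This paper shows that selecting has a second use. It gives polylogarithmic dimension reduction in $l_\alpha$ for every finite $\alpha$.

\subsection{Stable Random Projections and Selecting}

Let $X\subset\R^D$ consist of $n\ge3$ distinct points, and let $x_i:X\to\R$ be the $i$th column of the data matrix. For a pair $e=\{u,v\}$, write
\[
\rho_e=\|u-v\|_\alpha=\Big(\sum_{i=1}^D|x_i(u)-x_i(v)|^\alpha\Big)^{1/\alpha}.
\]
Given coordinates $f_1,\dots,f_k:X\to\R$, the {\em quantile estimator} is
\begin{align}\label{eqn_est}
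\hat\rho_e=q\text{-quantile}\{|f_j(u)-f_j(v)|,\ j=1,\dots,k\},
\end{align}
that is, the $\lceil qk\rceil$th smallest of these numbers. Normalizing constants are absorbed into the $f_j$. The distance $d_{(\alpha)}=\rho_e^\alpha$ of \cite{Li08} is estimated by $\hat\rho_e^\alpha$.

When $\alpha\le2$, one takes $f_j=\sum_ir_{ij}x_i$ with i.i.d.\ symmetric $\alpha$-stable $r_{ij}$ \cite{Indyk}. Lemmas 3 and 4 of \cite{Li08} then give bounds of the form
\begin{align}\label{eqn_tail}
\PP\left(|\hat\rho_e-\rho_e|>\epsilon\rho_e\right)\le2\exp\left(-k\frac{\epsilon^2}{G}\right),
\end{align}
with $G$ independent of the data. Hence $k=O(\log n/\epsilon^2)$ suffices for all pairs.

\subsection{Beyond $\alpha=2$}

The restriction $\alpha\le2$ comes from the projections. The estimator (\ref{eqn_est}) does not involve $\alpha$, and the proof of (\ref{eqn_tail}) looks at the distribution of $|f_j(u)-f_j(v)|$ only near one quantile. This suggests the question:
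\begin{quote}
{\em For $\alpha>2$, how many coordinates does the quantile estimator need in order to recover the $l_\alpha$ distances among $n$ points?}
\end{quote}

\section{The Estimation Problem for $\alpha>2$}

We seek a random function $f:X\to\R$ whose i.i.d.\ copies satisfy (\ref{eqn_tail}) with a small $G$. Its distribution may depend on $X$, but one $q$ must serve all pairs. From now on $\alpha>2$ is fixed, and $c,C$ denote positive constants that depend at most on $\alpha$.

\subsection{Several Previous Bounds}

A sketch chosen without seeing the data needs size $D^{1-2/\alpha-o(1)}$ \cite{BJKS}, so some dependence on $X$ is necessary. Maps that depend on $X$ have mostly been studied with the power mean $(\frac1k\sum_j|f_j(u)-f_j(v)|^\alpha)^{1/\alpha}$ as the estimator, i.e., as embeddings into $l_\alpha^k$. There $k=\binom n2$ gives an isometry \cite{Ball}, and a recent preprint \cite{OpenAI} obtains $k=n^{o(1)}$ for every fixed distortion greater than $1$. The bound $k=O(\log n)$ is impossible \cite{NaorRen}. We know of no polylogarithmic bound for a mean or a quantile.

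\subsection{The Issue of Small Jumps}

Let $\Lambda$ be the measure on pairs $(i,\xi)\in\{1,\dots,D\}\times\R$ given by counting measure times $\frac\alpha2|\xi|^{-1-\alpha}d\xi$. Orient each pair $e=\{u,v\}$ arbitrarily and put $\nabla_eg=(g(u)-g(v))/\rho_e$. Because $\sum_i|\nabla_ex_i|^\alpha=1$,
\begin{align}\label{eqn_pareto}
\Lambda\left(|\xi\nabla_ex_i|>t\right)=t^{-\alpha}\qquad\text{for every pair $e$ and every $t>0$}.
\end{align}
For $\alpha<2$, the symmetric sum of $\xi x_i$ over a Poisson process with intensity $\gamma\Lambda$ is a stable random projection. For $\alpha>2$, the large terms still have the right distribution, but the small terms have infinite total variance and the sum diverges. They cannot simply be deleted, since a term that is small for one pair may be large for another.

\subsection{Our Proposed Projections}

We apply an $n\times n$ matrix $H$ to each column, remove the small entries, and undo $H$. The kernel of $H$ will consist of the constant functions, and $H^+$ denotes its pseudo-inverse. Let $c_\tau(t)=\max(-\tau,\min(t,\tau))$ and $\sigma_\tau(t)=t-c_\tau(t)$, applied entrywise. Define
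\begin{align}\label{eqn_f}
f=H^+\sum_{(i,\xi)\in\Pi}\sigma_\tau(\xi Hx_i),\qquad\Pi\text{ a Poisson process with intensity }\gamma\Lambda.
\end{align}
Almost surely, only finitely many terms are nonzero. For fixed $\epsilon$, and up to powers of $\log\log n$, we prove the following.
\begin{enumerate}
\item The projections (\ref{eqn_f}) satisfy (\ref{eqn_tail}) with $G=(\log n)^{\alpha/2-1}$. Thus $k=(\log n)^{\alpha/2}$ suffices for all pairs (Theorem \ref{thm_upper}). Neither $D$ nor the ratio of the largest to the smallest distance enters.
\item No distribution of $f$ and no choice of $q$ gives a smaller $G$ in the worst case (Theorem \ref{thm_lower}).
\end{enumerate}

\section{The Thresholded Projections}

\subsection{The Matrix $H$}

Let $w$ be a probability distribution on the pairs, with all $w_e>0$. Let $\mu(u)=\frac12\sum_{e\ni u}w_e$, a probability distribution on $X$. Norms and inner products of functions on $X$ refer to $\mu$, and those of functions on pairs refer to $w$. Define
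\[
Lg(u)=\frac1{\mu(u)}\sum_{v\ne u}\frac{w_{uv}}{\rho_{uv}^2}\,(g(u)-g(v)),\qquad H=L^{1/2}.
\]
The square root and $H^+$ are taken in $L_2(\mu)$. We have $\langle Lg,h\rangle=\langle\nabla g,\nabla h\rangle$, and therefore
\begin{align}\label{eqn_L2}
\|\nabla H^+\phi\|_2\le\|\phi\|_2,\qquad\nabla H^+Hg=\nabla g.
\end{align}

The next two lemmas say that applying $H$ costs a constant factor, while undoing it costs about $\sqrt{\log n}$.

\begin{lemma}\label{lem_H}
For all $w$ and $g$, $\|Hg\|_\alpha\le C\|\nabla g\|_\alpha$. In particular, $\sum_i\|Hx_i\|_\alpha^\alpha\le C$.

\textbf{Proof:} See Appendix \ref{app_H}. $\Box$
\end{lemma}

Let $P_y=e^{-yH}$. For $y>0$ this is a Markov matrix with positive entries (Appendix \ref{app_H}). For $e=\{u,v\}$ and $\phi:X\to\R$, define
\begin{align*}
I_e(y)&=\frac1{\rho_e^2}\sum_{z\in X}\frac{(P_y(u,z)-P_y(v,z))^2}{P_y(u,z)+P_y(v,z)},&I_e&=\int_0^\infty yI_e(y)\,dy,\\
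V_\phi&=\int_0^\infty y\,P_y\big[(\partial_yP_y\phi)^2\big]\,dy,&S_e(\phi)&=\sqrt{V_\phi(u)+V_\phi(v)}.
\end{align*}

\begin{lemma}\label{lem_inverse}
For all $w$, $\phi$, $e$, and $s\ge2$,
\[
|\nabla_eH^+\phi|\le4\sqrt{I_e}\,S_e(\phi),\qquad\sum_ew_eI_e\le\frac12\log n,\qquad\|S(\phi)\|_s\le2s\|\phi\|_s.
\]
\textbf{Proof:} See Appendix \ref{app_inverse}. $\Box$
\end{lemma}

\subsection{Choosing the Weights}

These estimates control averages over the pairs. They hold for every $w$, so a fixed point argument turns them into estimates for every pair. Denote the contribution of $(i,\xi)$ to the pair $e$, before and after thresholding, by
\[
Y_e=\xi\nabla_ex_i,\qquad\tilde Y_e=\nabla_eH^+\sigma_\tau(\xi Hx_i).
\]

\begin{lemma}\label{lem_weights}
Given $\tau>0$ and $s\ge2\alpha$, there is a $w$ such that, for every pair $e$,
\[
\int\tilde Y_e^2\,d\Lambda\le C\tau^{2-\alpha},\qquad\int|Y_e-\tilde Y_e|^s\,d\Lambda\le C\tau^{-\alpha}\big(16s\tau\sqrt{\log n}\big)^s.
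\]
\textbf{Proof:} See Appendix \ref{app_weights}. $\Box$
\end{lemma}

This explains the exponent. A threshold $\tau$ slightly below $1/\sqrt{\log n}$ leaves the large jumps nearly unchanged. The total variance is then about $(\log n)^{\alpha/2-1}$, and the intensity $\gamma$ has to offset it.

\subsection{Error Bounds and Sample Complexity}

\begin{lemma}\label{lem_tail}
Let $0<\epsilon\le1/4$ and $\ell=\log(\epsilon^{-1}\log n)$. There are $w$, $\tau$, and $\gamma\in(0,1)$ with $\gamma=c\,\epsilon(\epsilon/\ell)^{2\alpha}(\log n)^{1-\alpha/2}$ such that (\ref{eqn_f}) satisfies, for every pair $e$,
\[
\PP(|\nabla_ef|>1+\epsilon)\le\gamma(1-\epsilon/2),\qquad\PP(|\nabla_ef|>1-\epsilon)\ge\gamma(1+\epsilon/2).
\]
\textbf{Proof:} See Appendix \ref{app_tail}. $\Box$
\end{lemma}

Take $k$ independent copies of $f$, and let $q=1-\gamma$. If $\hat\rho_e>(1+\epsilon)\rho_e$, then more than $\gamma k$ of the values $|\nabla_ef_j|$ exceed $1+\epsilon$. If $\hat\rho_e<(1-\epsilon)\rho_e$, then at most $\gamma k$ of them exceed $1-\epsilon$. The Chernoff exponent for a binomial proportion with mean $b$ to reach $a$ is at least $(a-b)^2/(2\max(a,b))$. So each event has probability at most $\exp(-k\epsilon^2\gamma/9)$. A union bound over the pairs gives our main result.

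\begin{theorem}\label{thm_upper}
Let $\alpha>2$ and $0<\epsilon\le1/4$. For any $n$ points in $l_\alpha$, the estimator (\ref{eqn_est}), applied with $q=1-\gamma$ to i.i.d.\ copies of (\ref{eqn_f}), satisfies (\ref{eqn_tail}) with
\[
G=\frac9\gamma\le\frac C\epsilon\left(\frac{\log(\epsilon^{-1}\log n)}{\epsilon}\right)^{2\alpha}(\log n)^{\alpha/2-1}.
\]
If $k\ge G\epsilon^{-2}\log(n^2/\delta)$, then with probability at least $1-\delta$ all distances are recovered within a $1\pm\epsilon$ factor.
\end{theorem}

The extreme value of $q$ is inessential. Let $r=\lceil qk\rceil$. Append $k-r$ constant coordinates, and $r-1$ coordinates whose differences exceed all the others. Among the resulting $2k-1$ differences, the {\em median} equals $\hat\rho_e$.

\section{Lower Bounds}

We use a grid in an $m$-dimensional subspace of $l_\alpha^N$, where $m$ is large and
\[
N=\big\lfloor m^{\alpha/2}/(\log m)^{2\alpha}\big\rfloor,\qquad t_0=10^6(\log N)^2/m.
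\]
The subspace is the image of $Tz=(\langle\theta_i,z\rangle)_{i\le N}$. Writing $|\cdot|$ for the Euclidean norm, we require $\theta_1,\dots,\theta_N\in\R^m$ to satisfy
\begin{align}\label{eqn_frame}
&\frac1N\sum_i\theta_i\theta_i^{\rm T}=\frac1m\,\mathrm{Id},\qquad\frac14\le|\theta_i|\le6,\\\label{eqn_rip}
&\sum_{i\in J}\langle\theta_i,z\rangle^2\le36|z|^2\qquad\text{for all $z$, whenever }|J|\le\frac m{4\log N}.
\end{align}

To obtain such vectors, let $\mathbf W$ be an $m\times N$ matrix of i.i.d.\ $N(0,1/m)$ entries. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. By union bounds, with probability tending to $1$, the singular values of $\mathbf W$ are within a factor $2$ of $\sqrt{N/m}$, all columns have length at least $1/2$, and each of the at most $e^{m/4}$ submatrices with $\lfloor m/(4\log N)\rfloor$ columns has norm at most $3$. Take the columns of $\sqrt{N/m}\,(\mathbf W\mathbf W^{\rm T})^{-1/2}\mathbf W$.

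In the norm $\|Tz\|_\alpha$, a step $\theta_i$ is long, while a Gaussian step of variance $t_0$ per coordinate is short. The next lemma shows that a single coordinate, however nonlinear, can barely order these steps correctly.

\begin{lemma}\label{lem_gap}
Let $F$ be a random measurable function from a torus $(\R/M\Z)^m$ to $\Z$, with finite range. Independently, let $x$ be uniform on the torus, let $i$ be uniform on $\{1,\dots,N\}$, and let $\Gamma,\Gamma'$ be standard Gaussian vectors. Put
\begin{align*}
\mathrm{near}(t)&=\PP\big(|F(x+\sqrt t\,\Gamma)-F(x+\sqrt t\,\Gamma')|\le1\big),\\
\mathrm{far}(t)&=\PP\big(|F(x+\sqrt t\,\Gamma)-F(x+\theta_i+\sqrt t\,\Gamma')|\le2\big).
\end{align*}
Then, with $t$ ranging over $[t_0,2t_0]$,
\[
\inf_t\mathrm{near}(t)\le\sup_t\mathrm{far}(t)+Cm/N.
\]
\textbf{Proof:} See Appendix \ref{app_gap}. $\Box$
\end{lemma}

The coefficient of $\mathrm{far}(t)$ is exactly $1$. This matters because a quantile can exploit any difference between the two probabilities.

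\begin{theorem}\label{thm_lower}
Fix $\alpha>2$ and $K\ge1$. Say that a pair $e$ {\em fails} if $\hat\rho_e\notin[\rho_e/K,K\rho_e]$. For all large $n$, there is an $n$-point subset of $l_\alpha$ for which the following hold for every $q$, with
\[
G_n=c\,(\log n)^{\alpha/2-1}/(\log\log n)^{3\alpha}.
\]
\begin{enumerate}
\item If $f_1,\dots,f_k$ are i.i.d.\ and each pair fails with probability at most $\delta$, then $k\ge G_n\log\frac1{2\delta}$.
\item If $f_1,\dots,f_k$ are arbitrary functions and no pair fails, then $k\ge G_n$.
\end{enumerate}
\textbf{Proof:} See Appendix \ref{app_lower}. $\Box$
\end{theorem}

For $\delta=1/n$, Theorems \ref{thm_upper} and \ref{thm_lower} both give $(\log n)^{\alpha/2}$, up to powers of $\log\log n$.

\section{The Related Work}

The closest results are the quantile bounds for $\alpha\le2$ \cite{Indyk,Li08} and the embeddings into $l_\alpha^k$ \cite{Ball,OpenAI,NaorRen} discussed above. Theorem \ref{thm_upper} reduces the number of stored coordinates from $n^{o(1)}$ to polylogarithmic by changing the estimator. It is not an embedding into a normed space. Bartal and Gottlieb \cite{BG} give nonlinear reductions for a bounded range of distances when $\alpha\le2$. Bao et al.\ \cite{Bao} give data-dependent sketches for $\alpha>2$, with guarantees on the average distortion.

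Pareto projections were used for $\alpha\le2$ in \cite{Li07}. For $\alpha>2$, the heavy-tailed scaling behind (\ref{eqn_pareto}) is that of precision sampling \cite{AKO}, which controls the small terms with a number of counters polynomial in $D$. The exponent $\alpha/2$ is familiar from linear embeddings of subspaces of $L_\alpha$ \cite{BLM}. That theory does not give Theorem \ref{thm_upper}, since $n$ points may span $n$ dimensions.

Several of our tools are borrowed. The obstacle problem in Lemma \ref{lem_H} comes from the recent dimension-free weak-type bound for the Riesz transform \cite{OSS}, which we cite from memory. We claim no novelty for that lemma, and we prove the graph version in full. Lemma \ref{lem_inverse} combines Meyer's martingale approach to Littlewood--Paley inequalities \cite{Meyer} with the entropy method for random walks \cite{BDKY}; see \cite{SRS} for a related estimate on electrical flows. To our recollection, \cite{OpenAI} also repairs truncated increments using a graph Laplacian with weights chosen by a fixed point. The partition in Appendix \ref{app_gap} is a weighted form of the pivot rule of \cite{ACN}.

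\section{Conclusion}

The quantile estimator does not need stable distributions. For every fixed $0<\alpha<\infty$ and fixed accuracy, it recovers all $l_\alpha$ distances among $n$ points from $(\log n)^{\max(1,\alpha/2)+o(1)}$ coordinates. Once the coordinates are stored, a query costs one selection. For $\alpha>2$, the best tail bound constant is $G=(\log n)^{\alpha/2-1+o(1)}$.

Three limitations remain. For arbitrary, dependent coordinates, our upper and lower bounds differ by a factor $(\log n)^{1+o(1)}$. The weights in Lemma \ref{lem_weights} come from a fixed point theorem, and we do not give an efficient algorithm for finding them. Finally, we have not optimized the dependence on $\epsilon$.

\appendix

\section{Proof of Lemma \ref{lem_H}}\label{app_H}

The matrix $-L$ generates an irreducible Markov chain, reversible with respect to $\mu$. By the spectral theorem,
\[
H=\frac1{2\sqrt\pi}\int_0^\infty(\mathrm{Id}-e^{-tL})\,t^{-3/2}\,dt.
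\]
So $H$ has zero row sums and negative off-diagonal entries. In particular, $P_y$ is a Markov matrix with positive entries for $y>0$.

We first prove that $\mathcal R=\nabla H^+$ satisfies
\begin{align}\label{eqn_weak}
w(|\mathcal R\psi|>\lambda)\le3\|\psi\|_1/\lambda\qquad(\psi\ge0,\ \lambda>0).
\end{align}
We may assume $\lambda>\|\psi\|_1$. Minimize $\frac12\langle z,Hz\rangle+\langle\lambda-\psi,z\rangle$ over $z\ge0$. A minimizer exists, since the quadratic term controls the mean-zero part of $z$, and the mean of $z$ has the positive coefficient $\lambda-\|\psi\|_1$.

Put $\chi=\psi-Hz$. Optimality gives $\chi\le\lambda$, with equality where $z>0$. Where $z=0$ we have $Hz\le0$, so $\chi\ge0$ there too. Since $Hz$ has mean zero, $\|\chi\|_1=\|\psi\|_1$. Consequently
\[
\mu(z>0)\le\|\psi\|_1/\lambda,\qquad\|\chi\|_2^2\le\lambda\|\psi\|_1.
\]
Now $\mathcal R\psi=\mathcal R\chi+\nabla z$. The pairs on which $\nabla z\ne0$ meet $\{z>0\}$, so their total weight is at most $2\mu(z>0)$. Chebyshev's inequality and (\ref{eqn_L2}) give $w(|\mathcal R\chi|>\lambda)\le\|\psi\|_1/\lambda$. This proves (\ref{eqn_weak}).

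Splitting $\psi$ into positive and negative parts shows that $\mathcal R$ is of weak type $(1,1)$ with an absolute constant. By (\ref{eqn_L2}) and Marcinkiewicz interpolation, $\|\mathcal R\psi\|_{\alpha'}\le C\|\psi\|_{\alpha'}$ for $\alpha'=\alpha/(\alpha-1)\in(1,2)$. Therefore
\[
\langle Hg,\psi\rangle=\langle\nabla g,\mathcal R\psi\rangle\le C\|\nabla g\|_\alpha\|\psi\|_{\alpha'},
\]
which is the first assertion. The second follows from $\sum_i\|\nabla x_i\|_\alpha^\alpha=1$.

\section{Proof of Lemma \ref{lem_inverse}}\label{app_inverse}

{\em The pointwise bound.} Checking on eigenvectors gives
\[
H^+\phi=-4\int_0^\infty y\,P_y(\partial_yP_y\phi)\,dy.
\]
By Cauchy--Schwarz in $z$, every $\psi$ satisfies
\[
|\nabla_eP_y\psi|^2\le I_e(y)\big(P_y[\psi^2](u)+P_y[\psi^2](v)\big).
\]
Take $\psi=\partial_yP_y\phi$ and apply Cauchy--Schwarz with respect to $y\,dy$.

\smallskip\noindent{\em The bound on $I_e$.} Consider the entropy
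\[
\mathcal H(y)=-\sum_{u,z}\mu(u)P_y(u,z)\log P_y(u,z)\in[0,\log n].
\]
It is continuous, and $\mathcal H(0)=0$. The function $p_z=P_y(\cdot,z)$ satisfies $\partial_y^2p_z=Lp_z$. Differentiate twice and drop the nonnegative terms $(\partial_yp_z)^2/p_z$. Since $(a-b)(\log a-\log b)\ge2(a-b)^2/(a+b)$, we obtain
\[
-\mathcal H''(y)\ge\sum_z\langle\nabla p_z,\nabla\log p_z\rangle\ge2\sum_ew_eI_e(y).
\]
Thus $\mathcal H$ is concave, and it is nondecreasing because it is bounded below. Concavity also gives $a\mathcal H'(a)\le\mathcal H(a)$. For $0<a<b$,
\[
\int_a^b-y\mathcal H''(y)\,dy=a\mathcal H'(a)-b\mathcal H'(b)+\mathcal H(b)-\mathcal H(a)\le\log n.
\]
Let $a\to0$ and $b\to\infty$.

\smallskip\noindent{\em The bound on $S(\phi)$.} Let $Z_t$ be the stationary chain with generator $-L$. Let $B_t$ be an independent Brownian motion with generator $\partial_y^2$, started at $b>0$, and let $T_0$ be its hitting time of $0$. Put $U(u,y)=P_y\phi(u)$. Since $(\partial_y^2-L)U=0$, the process $U(Z_t,B_t)$, stopped at $T_0$, is a bounded martingale. Its terminal value is $\phi(Z_{T_0})$, where $Z_{T_0}\sim\mu$. Its quadratic variation is at least
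\[
A=\int_0^{T_0}(\partial_yU)^2(Z_t,B_t)\,dt.
\]
Burkholder's inequality \cite{Burkholder} states that, for $s\ge2$, the $L_s$ norm of the square root of the quadratic variation is at most $s-1$ times that of the terminal value. Hence $\|A^{1/2}\|_s\le s\|\phi\|_s$.

The Green function of $B$ killed at $0$ is $\min(b,y)$. By the Markov property and the stationarity of $Z$, every $\psi$ satisfies
\[
\E[A\,\psi(Z_{T_0})]=\int_0^\infty\min(b,y)\,\big\langle(\partial_yU(\cdot,y))^2,P_y\psi\big\rangle\,dy.
\]
As $P_y$ is self-adjoint, $\E[A\mid Z_{T_0}=u]$ increases to $V_\phi(u)$ as $b\to\infty$. Conditional Jensen gives $\|V_\phi^{1/2}\|_s\le s\|\phi\|_s$. Finally, convexity and the definition of $\mu$ give $\|S(\phi)\|_s\le\sqrt2\,\|V_\phi^{1/2}\|_s$.

\section{Proof of Lemma \ref{lem_weights}}\label{app_weights}

For a real number $a$, the measure of $\{|\xi a|>t\}$ under $\frac\alpha2|\xi|^{-1-\alpha}d\xi$ is $|a|^\alpha t^{-\alpha}$. So the integrals of $\sigma_\tau(\xi a)^2$ and $|c_\tau(\xi a)|^s$ are at most
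\[
\frac\alpha{\alpha-2}|a|^\alpha\tau^{2-\alpha}\qquad\text{and}\qquad\frac s{s-\alpha}|a|^\alpha\tau^{s-\alpha}\le2|a|^\alpha\tau^{s-\alpha},
\]
respectively. By (\ref{eqn_L2}) and Lemmas \ref{lem_H} and \ref{lem_inverse}, for a suitable $C$ and every $w$, each of the three terms of
\[
J_e(w)=\frac{2I_e}{\log n}+\frac{\int\tilde Y_e^2\,d\Lambda}{C\tau^{2-\alpha}}+\frac{\int S_e(c_\tau(\xi Hx_i))^s\,d\Lambda}{C(2s)^s\tau^{s-\alpha}}
\]
has $w$-average at most $1$.

For a probability distribution $\omega$ on the pairs, let $w(\omega)$ be the average of $\omega$ and the uniform distribution. Then $\sum_e\omega_eJ_e(w(\omega))\le6$.

Each $J_e(w(\omega))$ is continuous in $\omega$, by dominated convergence. Indeed, on this compact set of weights, $H$ and $H^+$ are continuous and the spectral gap of $H$ is bounded below. The integrands in $y$ therefore decay exponentially, uniformly in $\omega$. The two integrands in $\xi$ are bounded by multiples of $\xi^21\{|\xi|>\xi_0\}$ and $\min(1,|\xi|^s)$, for some $\xi_0>0$.

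Map $\omega$ to the set of distributions supported on the maximizers of $e\mapsto J_e(w(\omega))$. This map has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. At the fixed point,
\[
\max_eJ_e=\sum_e\omega_eJ_e\le6.
\]
This gives the first assertion, and also $I_e\le3\log n$. By (\ref{eqn_L2}), $Y_e-\tilde Y_e=\nabla_eH^+c_\tau(\xi Hx_i)$. The second assertion now follows from the pointwise bound of Lemma \ref{lem_inverse}, since $4\sqrt3\cdot2\le16$.

\section{Proof of Lemma \ref{lem_tail}}\label{app_tail}

Let $C_1$ be sufficiently large in terms of $\alpha$. Set
\[
s=C_1\ell,\qquad\kappa=\frac\epsilon s,\qquad\tau=\frac\kappa{100s\sqrt{\log n}},\qquad\gamma=\frac{\epsilon\kappa^{2\alpha}}{C_1}(\log n)^{1-\alpha/2},
\]
and take $w$ from Lemma \ref{lem_weights}. The logarithms of $1/\epsilon$, $1/\tau$ and $1/\gamma$ are at most $C(\ell+\log C_1)$. Since $\ell\ge1$, they are arbitrarily small fractions of $s$ when $C_1$ is large. Fix a pair $e$. Markov's inequality gives
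\begin{align}\label{eqn_close}
\Lambda\big(|Y_e-\tilde Y_e|>\kappa/2\big)\le C\tau^{-\alpha}e^{-s}\le\epsilon/100.
\end{align}

We have $\nabla_ef=\sum_\Pi\tilde Y_e=R_0+R_1$, where $R_0$ collects the terms with $|\tilde Y_e|\le\kappa$ and $R_1$ collects the others.

The compound Poisson variable $R_0$ is symmetric. Using $s\le1/\kappa$, its variance is at most $C\gamma\tau^{2-\alpha}\le C\epsilon\kappa^4/C_1\le\epsilon\kappa$. Bernstein's inequality yields
\begin{align}\label{eqn_small}
\PP(|R_0|>\epsilon/4)\le2\exp\left(-\frac{\epsilon^2/16}{2(\epsilon\kappa+\epsilon\kappa/12)}\right)\le2e^{-s/40}\le\frac{\epsilon\gamma}{100}.
\end{align}

By (\ref{eqn_pareto}) and (\ref{eqn_close}), the number of terms in $R_1$ is Poisson with mean $\lambda\le\gamma((2/\kappa)^\alpha+1)$. Thus $\lambda^2\le\epsilon\gamma/100$. For $t\ge1/2$, the probability that there is exactly one term, and that its absolute value exceeds $t$, is $e^{-\lambda}\gamma\Lambda(|\tilde Y_e|>t)$. The probability of two or more terms is at most $\lambda^2/2$. Hence
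\begin{align}\label{eqn_large}
\big|\PP(|R_1|>t)-\gamma\Lambda(|\tilde Y_e|>t)\big|\le\epsilon\gamma/100.
\end{align}

Combining (\ref{eqn_pareto}) with (\ref{eqn_close})--(\ref{eqn_large}), and using $\epsilon/4+\kappa/2\le\epsilon/2$, we conclude that
\begin{align*}
\PP(|\nabla_ef|>1+\epsilon)&\le\gamma\big((1+\epsilon/2)^{-\alpha}+0.03\epsilon\big)\le\gamma(1-\epsilon/2),\\
\PP(|\nabla_ef|>1-\epsilon)&\ge\gamma\big((1-\epsilon/2)^{-\alpha}-0.03\epsilon\big)\ge\gamma(1+\epsilon/2).
\end{align*}

\section{Proof of Lemma \ref{lem_gap}}\label{app_gap}

In this appendix, norms of sequences are unweighted, and $\eta=m/N$. For finitely supported sequences on $\Z$, define
\[
B_2(z,z')=\frac12\sum_{|a-b|=2}z_az'_b,\qquad B(z,z')=\sum_{|a-b|\le1}z_az'_b+B_2(z,z').
\]
The matrix of $B$ has entries in $[0,1]$ and row sums $4$.

\smallskip\noindent{\em Step 1: $B$ is nearly positive semidefinite.} We claim that
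\begin{align}\label{eqn_pivot}
|z_a|\le p_a\text{ for all }a\quad\Longrightarrow\quad B(z,z)\ge-3B_2(p,p).
\end{align}
Partition a finite interval containing the support of $p$ as follows. Repeatedly choose as a pivot the remaining integer with the largest $p_a$, and remove it, together with its remaining neighbors, as one block. Call $\{a,a+1\}$ {\em cut} if its elements lie in different blocks. Then
\[
B(z,z)=\sum_{\text{blocks }I}\Big(\sum_{a\in I}z_a\Big)^2+2\sum_{\{a,a+1\}\text{ cut}}z_az_{a+1}+\sum_a\pm z_az_{a+2}.
\]
Suppose $\{a,b\}$ is cut and $b$ was removed first. Then $b$ was not a pivot, so its other neighbor $b'$ was. Hence $p_ap_b\le p_ap_{b'}$, with $|a-b'|=2$. Each pair at distance $2$ is charged at most once. Since $B_2(p,p)=\sum_ap_ap_{a+2}$, (\ref{eqn_pivot}) follows.

\smallskip\noindent{\em Step 2: a Taylor expansion.} Fix a realization of $F$ and $t\in[t_0,2t_0]$. The functions $h_a(x)=\PP(F(x+\sqrt t\,\Gamma)=a)$ are smooth, sum to $1$, and solve $\partial_th_a=\frac12\Delta h_a$. For real $y$, put
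\[
h^y=(h_a(x+y\theta_i))_a,\qquad v^y=\partial_yh^y.
\]
Expectations below are over $x$ and $i$. For each $y$, the point $x+y\theta_i$ is uniform and independent of $i$. Define
\[
\Phi(t)=\E B(h^0,h^0),\qquad\Psi(t)=\E B_2(h^0,h^0)=\Phi(t)-\mathrm{near}(t).
\]
Integration by parts and (\ref{eqn_frame}) give $\E B(v^0,v^0)=-\Phi'(t)/m$.

Let $\varphi(y)=\E B(h^0,h^y)$. By translation invariance, $\varphi'(0)=0$ and
\[
\varphi''(y)=-\E B(v^0,v^y)=\frac{\Phi'(t)}m+\frac12\E B(v^0-v^y,v^0-v^y).
\]
Since $\mathrm{far}(t)\ge\varphi(1)$, we obtain
\begin{align}\label{eqn_taylor}
\mathrm{far}(t)\ge\Phi+\frac{\Phi'}{2m}+\frac12\int_0^1(1-y)\,\E B(v^0-v^y,v^0-v^y)\,dy.
\end{align}

\smallskip\noindent{\em Step 3: steep directions are rare.} Write $v^y=\bar v^y+\zeta^y$, where $\zeta^y_a=v^y_a$ if $|v^y_a|>h^y_a/10$, and $\zeta^y_a=0$ otherwise. We claim that, for all $y,y'$,
\begin{align}\label{eqn_steep}
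\E\|\zeta^y\|_2^2\le C\eta,\qquad\E B(h^{y'},|\zeta^y|)\le C\eta,
\end{align}
where the absolute value is entrywise.

The derivative of $h_a$ in a unit direction $\omega$ is $t^{-1/2}\E_\Gamma[\langle\Gamma,\omega\rangle1\{F(x+\sqrt t\,\Gamma)=a\}]$. By Jensen's inequality for the exponential, a standard normal has conditional mean at most $\sqrt{2\log(1/p)}$ on an event of probability $p$. Using also $t\ge1/m$, we get
\begin{align}\label{eqn_grad}
|\mathrm{grad}\,h_a|\le h_a\sqrt{2\log(1/h_a)/t},\qquad\|v^y\|_1\le6\sqrt m.
\end{align}

Condition on the point $x+y\theta_i$. Call $a$ {\em heavy} if $h_a\ge N^{-4}$ there. For heavy $a$, the vector $z=\mathrm{grad}\log h_a$ satisfies $|z|^2\le8m/(10^6\log N)$. The set $J=\{i:|\langle\theta_i,z\rangle|>1/10\}$ has fewer than $\lfloor m/(4\log N)\rfloor$ elements, since a subset of that size would violate (\ref{eqn_rip}). So (\ref{eqn_rip}) applies to $J$, and averaging over $i$ gives
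\[
\E_i(\zeta^y_a)^2\le\eta h_a^2,\qquad\E_i|\zeta^y_a|\le10\eta h_a.
\]
Summing over $a$ proves (\ref{eqn_steep}) for the heavy part of $\zeta^y$, because $B(h^{y'},|\zeta|)\le\|\zeta\|_1$ for every $\zeta$.

For the other $a$, (\ref{eqn_grad}) gives $|v^y_a|\le6\sqrt{mh_a}\le6\sqrt m/N^2$. Their contributions to the two quantities in (\ref{eqn_steep}) are at most $36m/N^2$ and $24\sqrt m/N^2$. This proves the claim.

\smallskip\noindent{\em Step 4: the remainder in (\ref{eqn_taylor}).} The function $b(y)=\E B_2(h^0,h^y)$ satisfies $b(0)=\Psi$ and, by (\ref{eqn_steep}), $b'\le b/10+C\eta$. So $b(y)\le2\Psi+C\eta$ on $[0,1]$. For $p=h^0+h^y$, it follows that $\E B_2(p,p)\le6\Psi+C\eta$.

We have $|\bar v^0-\bar v^y|\le p/10$ entrywise. With $\zeta=\zeta^0-\zeta^y$, (\ref{eqn_pivot}) gives
\[
B(v^0-v^y,v^0-v^y)\ge-0.03\,B_2(p,p)-0.2\,B(p,|\zeta|)-4\|\zeta\|_2^2.
\]
The expectation of the right side is at least $-0.18\Psi-C\eta$. Therefore (\ref{eqn_taylor}) implies
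\[
\mathrm{far}(t)\ge\Phi+\frac{\Phi'}{2m}-\frac\Psi2-C\eta=\frac12\,\mathrm{near}(t)+\frac12\Big(\Phi+\frac{\Phi'}m\Big)-C\eta.
\]

Integrate over $[t_0,2t_0]$ against $me^{m(t-2t_0)}dt$, which has total mass $1-e^{-mt_0}$. The integral of $\Phi+\Phi'/m$ equals
\[
\Phi(2t_0)-e^{-mt_0}\Phi(t_0)\ge\mathrm{near}(2t_0)-e^{-mt_0}.
\]
The resulting inequality is linear in $\mathrm{near}$ and $\mathrm{far}$, so we may average it over $F$. Since $e^{-mt_0}\le\eta$, the lemma follows.

\section{Proof of Theorem \ref{thm_lower}}\label{app_lower}

Let $X$ be the image under $T$ of the grid of spacing $N^{-3}$ in $[0,M)^m$, where $M=N^3$. It has $N^{6m}$ points. Choose the largest $m$ with $N^{6m}\le n$, so that $m\ge c\log n/\log\log n$. Arbitrary points may be added to reach $n$.

Call a pair {\em near} if its distance is at most $1/(100K^2)$, and {\em far} if its distance is at least $1/20$. For a random function $f:X\to\R$, define
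\begin{align*}
p_0&=\min_{\{u,v\}\text{ near}}\PP\Big(|f(u)-f(v)|\le\frac1{100K}\Big),\\
p_1&=\max_{\{u,v\}\text{ far}}\PP\Big(|f(u)-f(v)|<\frac1{20K}\Big).
\end{align*}
We claim that
\begin{align}\label{eqn_margin}
p_0-p_1\le\beta:=Cm/N.
\end{align}

For $x$ on the torus, let $[x]$ be its representative in $[0,M)^m$, rounded down to the grid. Apply Lemma \ref{lem_gap} to $F(x)=\lfloor100Kf(T[x])\rfloor$. For both kinds of pairs in that lemma, the following hold when $m$ is large.
\begin{itemize}
\item The pair wraps around the torus with probability at most $Cm/M\le1/N$.
\item Each coordinate of $\sqrt t\,T(\Gamma-\Gamma')$ is normal with variance at most $144t_0$. Except with probability $1/N$, this vector therefore has $l_\alpha$ norm at most $CN^{1/\alpha}\sqrt{t_0\log N}\le C/\sqrt{\log m}$.
\item Rounding changes the $l_\alpha$ distance by $o(1)$, and $\|T\theta_i\|_\alpha\ge|\theta_i|^2\ge1/16$.
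\end{itemize}
So, except with probability $2/N$, the first pair maps to a near pair or a single point, and the second maps to a far pair. A difference of at most $1/(100K)$ in $f$ gives a difference of at most $1$ in $F$. A difference of at most $2$ in $F$ forces a difference below $3/(100K)$ in $f$. Thus $\mathrm{near}(t)\ge p_0-2/N$ and $\mathrm{far}(t)\le p_1+2/N$, which proves (\ref{eqn_margin}). Our choice of $m$ and $N$ gives $\beta\le1/2$ and $1/(2\beta)\ge G_n$.

Let $r=\lceil qk\rceil$. A near pair fails unless at least $r$ of its differences are at most $1/(100K)$. A far pair fails unless at most $r-1$ of its differences are below $1/(20K)$.

For part 2, let $f$ be a uniformly random one of $f_1,\dots,f_k$. Then $p_0\ge r/k$ and $p_1\le(r-1)/k$, so (\ref{eqn_margin}) gives $k\ge1/\beta$.

For part 1, let $f=f_1$ and consider the pairs attaining $p_0$ and $p_1$. If $Z_0\sim\mathrm{Bin}(k,p_0)$ and $Z_1\sim\mathrm{Bin}(k,p_1)$, then $\PP(Z_0<r)\le\delta$ and $\PP(Z_1\ge r)\le\delta$. Couple $Z_0$ and $Z_1$ using the same $k$ uniform variables. By (\ref{eqn_margin}), $Z_0\le Z_1$ with probability at least $(1-\beta)^k\ge e^{-2\beta k}$. On this event, $Z_0<r$ or $Z_1\ge r$. Hence $2\delta\ge e^{-2\beta k}$, which completes the proof.

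\end{document}
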